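\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spanop}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\title{A Sharp Threshold for Exact Model-Free State Parametrization\\ of Continuous-Time Linear Systems under Arbitrary Switching}
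\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free output feedback LQR relies on a finite filter, chosen without knowing the plant, whose state determines the plant state exactly. We determine when such a filter exists for continuous-time plants with $n$ states, $m$ inputs and $p$ outputs that switch arbitrarily among $q$ measured, jointly controllable linear modes. When the state matrices range over an open set, a subspace expansion condition is necessary and sufficient. It reduces to observability for $q=1$. For output matrices of rank $p$, it holds for almost all state matrices if $q(n-p)<n$, and for none otherwise. One linear filter of polynomial order serves all plants that satisfy it. Through each plant that violates it passes a line of plants of which a filter of order $N$ serves at most $n^3(m+p)N$. This bound covers time-varying, resetting and smooth nonlinear filters, provided their gain from the data to the recovered state is bounded uniformly over switching signals. Under the expansion condition, we also obtain a convergent output feedback value iteration for stabilizable Markov jump systems with known transition rates, from a sufficiently rich noise-free record that starts at rest.
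\end{abstract}

\section{Introduction}

For a known plant with a measured state, linear quadratic regulation (LQR) reduces to a Riccati equation. Reinforcement learning replaces the model in this equation by regressions on measured trajectories~\cite{Jiang,Bian}.

When only outputs are measured, the regressions need a substitute for the state. Rizvi and Lin~\cite{Rizvi} obtained one from input--output filters of the type used in adaptive observers~\cite{Kreiss}. The filter state $z$ satisfies $x=Mz$ up to a transient. The filter is fixed in advance, and everything unknown lies in the constant matrix $M$. This property underlies recent work on data-driven stabilization~\cite{Bosso,Gao} and LQR~\cite{Xie,Li,New}. Chen, Liu, Wang, Lin and Fu~\cite{Chen} showed that $z$ has intrinsic dimension $n(m+1)$, used this to repair the rank of the Bellman regression, and named more general plants as future work.

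These results concern time-invariant plants. The simplest step beyond them is a plant that switches among finitely many linear modes, with the active mode measured. Such plants include Markov jump systems and are special cases of parameter-varying and bilinear systems. For them, it is not clear that any parametrization of finite dimension exists.

Existing tools do not decide this question. The adaptive observer of~\cite{Zhang} requires the unknown parameters to multiply known signals. Differential elimination~\cite{Ljung} uses derivatives, which a switching signal lacks, and the subspace method of~\cite{Verdult} works in discrete time. State sharing among candidate models~\cite{Morse,Su} and the filter-count bound of~\cite{RanMilo} concern time-invariant models. The closest result is due to Haimovich and Braslavsky~\cite{Haimovich}. In a dual, discrete-time setting with a known model, they showed that the count $q(n-p)<n$ generically suffices to triangularize all modes at once by feedback. We know of no earlier converse for model-free filters.

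This article settles the question for jointly controllable plants under arbitrary switching. The deciding property, which we call \emph{expansivity}, is a dimension inequality that equals observability when there is one mode.
\begin{enumerate}
\item One explicit filter parameterizes every expansive plant (Theorem~\ref{thm:word}), and so does one filter of polynomial order (Theorem~\ref{thm:poly}). Under a generic rank condition we compute the intrinsic dimension of the first filter, which gives $n(m+1)$ for one mode (Proposition~\ref{prop:dim}).
\item For a nonexpansive plant, a single unknown scalar rules out every finite memory whose gain is bounded uniformly over switching signals. Serving $J$ values of this scalar takes a memory proportional to $J$, as does running one model for each value (Theorem~\ref{thm:no}).
\item For output matrices of rank $p$, almost every plant is expansive if $q(n-p)<n$, and none is otherwise (Theorem~\ref{thm:main}). The obstruction is thus already present with two states, one output and two observable modes.
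\end{enumerate}

The main difficulty is the converse, since the memory may depend in any way on the switching signal. We pass to a limit in which every mode is active on a set of positive measure in every interval. Differentiation along each mode then becomes a linear operator on a finite-dimensional function space that does not depend on the unknown scalar. The values that can be served turn out to be, with few exceptions, eigenvalues of one matrix. The uniqueness of these derivatives is analogous to that of derivatives along truly rough paths~\cite{Friz}. The constructive part uses iterated integrals~\cite{Fliess} and noncommutative rank~\cite{Fortin,Derksen}.

Section~2 defines the plants and filters. Section~3 proves the characterization, and Section~4 applies it to LQR. Section~5 gives an example and Section~6 concludes. Two algebraic proofs are in the appendices.

\emph{Notation:} The Euclidean norm is $|\cdot|$, the norm of $L^2[0,1]$ is $\|\cdot\|$, and $e_j$ is the $j$th unit vector. The operator $\col$ stacks vectors, and $\otimes$ is the Kronecker product. The space of absolutely continuous real functions on $[0,1]$ is $AC$. For $V\subseteq AC$, we write $\dot V=\{\dot f:f\in V\}$. ``Almost every'' refers to Lebesgue measure.

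\section{Preliminaries}

Consider the plant
\begin{equation}
\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad y=C_{\sigma(t)}x,
\label{eq:plant}
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. The matrices are unknown. The \emph{switching signal} $\sigma$ is measured, and is any piecewise constant function with values in $\{1,\dots,q\}$. Write $\eta=\col(u,y)$, and let $\chi_i(t)$ be the indicator of $\sigma(t)=i$.

\begin{assumption}[Joint controllability]
No proper subspace of $\R^n$ contains the columns of all $B_i$ and is invariant under all $A_i$.
\label{ass:c}
\end{assumption}

We use the following theorem of~\cite{Sun}. For any switched linear system, the states reachable from the origin form the smallest subspace that contains the input directions and is invariant under all modes. Any point of this subspace can be steered to any other.

\subsection{Filter-Based State Parametrization}

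A \emph{linear filter} of order $N$ is a system
\begin{equation}
\dot z=\mathcal F_\sigma z+\mathcal G_\sigma\eta,\qquad z\in\R^N,
\label{eq:filter}
\end{equation}
that is exponentially stable uniformly in $\sigma$. It \emph{parameterizes} the plant if there is a constant matrix $M$ such that $x(t)=Mz(t)$ for all $t$, $\sigma$ and $u$ when plant and filter start at rest. Other initial conditions only add a transient.

\begin{lemma}
Under Assumption~\ref{ass:c}, suppose that $x=Mz$ from rest. Then there are $\gamma,\beta>0$ such that every trajectory satisfies
\[
|x(t)-Mz(t)|\le\gamma e^{-\beta t}\big(|x(0)|+|z(0)|\big).
\]
\label{lem:transient}
\end{lemma}

\begin{proof}
Let $\cR$ be the reachable subspace of the cascade \eqref{eq:plant}--\eqref{eq:filter}. We have $x=Mz$ on $\cR$. By Assumption~\ref{ass:c}, there is a matrix $S$ with $(v,Sv)\in\cR$ for all $v\in\R^n$. The solution from $(x(0),Sx(0))$ with input $u$ stays in $\cR$. The actual solution differs from it by $(0,\tilde z)$, where $\dot{\tilde z}=\mathcal F_\sigma\tilde z$ and $\tilde z(0)=z(0)-Sx(0)$. Hence $x-Mz=-M\tilde z$.
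\end{proof}

\subsection{General Finite Memories}

The converse is proved for a much larger class. We fix the time interval $[0,1]$; its length plays no role.

\begin{definition}
A \emph{memory of size $N\ge1$} assigns to each switching signal $\sigma$ a subspace $\cW_\sigma\subset L^2([0,1];\R^{m+p})$ of dimension at most $N$. Let $\Pi_\sigma$ be the orthogonal projection onto $\cW_\sigma$. For a given plant, the memory \emph{recovers} $c\T x$ if there is $\Gamma<\infty$ such that, with $x(0)=0$,
\begin{equation}
|c\T x(1)|\le\Gamma\|\Pi_\sigma\eta\|\qquad\text{for all $\sigma$ and all $u\in L^2$}.
\label{eq:recover}
\end{equation}
It \emph{recovers the state} if this holds for every $c\in\R^n$.
\end{definition}

A memory stores $N$ linear measurements of the record, chosen with full knowledge of $\sigma$. This allows time-varying filters, resets and finite windows. The readout may depend on both the plant and $\sigma$. Its gain $\Gamma$ may depend on the plant, but not on $\sigma$. Smooth nonlinear filters are covered as well.

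\begin{lemma}
Consider a filter $\dot z=f_\sigma(t,z,\eta)$ in $\R^N$ with fixed $z(0)$ and continuously differentiable $f_i$. Suppose that its solutions for $\eta=0$ are bounded on $[0,1]$ uniformly in $\sigma$. Then there is a memory of size $N$ that recovers the state of every plant with the following property: for some locally Lipschitz $h$, one has $x(1)=h(z(1))$ for $x(0)=0$, all $\sigma$ and all small bounded $u$.
\label{lem:nonlinear}
\end{lemma}

\begin{proof}
Let $\bar z$ be the solution for $\eta=0$. It does not depend on the plant, and $h(\bar z(1))=0$. Replacing a bounded input $u$ by $\epsilon u$ multiplies $x$ and $\eta$ by $\epsilon$. Linearization along $\bar z$ gives
\[
z_\epsilon(1)=\bar z(1)+\epsilon\int_0^1G_\sigma(t)\eta(t)\,dt+o(\epsilon),
\]
where $G_\sigma$ is independent of the plant and bounded uniformly in $\sigma$. Let $\cW_\sigma$ be spanned by its $N$ rows. Let $L$ be a Lipschitz constant of $h$ on a compact neighborhood of all the points $\bar z(1)$. Letting $\epsilon\to0$ gives
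\[
|x(1)|\le L\Big|\int_0^1G_\sigma\eta\,dt\Big|\le L\|G_\sigma\|\,\|\Pi_\sigma\eta\|.
\]
Bounded inputs are dense in $L^2$, so \eqref{eq:recover} follows.
\end{proof}

In particular, a linear filter defines a memory that recovers the state of every plant it parameterizes.

\section{Existence and Intrinsic Dimension of the Parametrization}

\subsection{Problem Formulation}

\begin{problem}
For which uncertain plants \eqref{eq:plant} does one finite filter, or one finite memory, serve all possible values of the plant matrices?
\end{problem}

For a subspace $\cX\subseteq\R^n$, put
\[
\cS_i(\cX)=\{v\in\cX:\ C_iv=0,\ A_iv\in\cX\}.
\]

\begin{definition}
The plant is \emph{expansive} if
\begin{equation}
\sum_{i=1}^q\dim\cS_i(\cX)<\dim\cX\qquad\text{for every subspace }\cX\neq\{0\}.
\label{eq:exp}
\end{equation}
\end{definition}

For $q=1$, this says that $\ker C_1$ contains no nonzero invariant subspace, which is observability. For $q>1$, it implies that every mode is observable, but it is stronger. We treat expansive and nonexpansive plants in turn.

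\subsection{Case I: Expansive Plants}

Fix $\alpha>0$ and define
\[
(\mathcal I_if)(t)=\int_0^te^{-\alpha(t-\tau)}\chi_i(\tau)f(\tau)\,d\tau.
\]
For a word $w=i_1\cdots i_k$ of length $|w|=k$ in the letters $1,\dots,q$, let $\mathcal I_w=\mathcal I_{i_1}\cdots\mathcal I_{i_k}$. The \emph{word filter of depth $\ell$} has the states $z_w$, $1\le|w|\le\ell$, governed by
\begin{equation}
\dot z_{iw}=-\alpha z_{iw}+\chi_i z_w,\qquad z_\emptyset=\eta.
\label{eq:word}
\end{equation}
From rest, $z_w=\mathcal I_w\eta$. The filter is a cascade of stable first-order systems, so it is uniformly exponentially stable. For $q=1$ and $\ell=n$, it is equivalent to the filter of~\cite{Rizvi,Chen} with polynomial $(s+\alpha)^n$.

Write $\tilde A_i=A_i+\alpha I$ and define
\[
\cX_0=\R^n,\qquad\cX_{k+1}=\sum_{i=1}^q\tilde A_i(\cX_k\cap\ker C_i).
\]

\begin{lemma}
If the plant is expansive, then $\cX_n=\{0\}$.
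\label{lem:chain}
\end{lemma}

\begin{proof}
The recursion preserves inclusions and $\cX_1\subseteq\cX_0$, so the sequence is nonincreasing. Suppose that $\cX_{k+1}=\cX_k=\cX$. Then $A_i$ maps $\cX\cap\ker C_i$ into $\cX$, so this intersection equals $\cS_i(\cX)$. Hence $\dim\cX\le\sum_i\dim\cS_i(\cX)$, and \eqref{eq:exp} forces $\cX=\{0\}$. The dimension therefore drops at every step until it is zero.
\end{proof}

\begin{theorem}
The word filter of depth $\ell$ parameterizes every plant with $\cX_\ell=\{0\}$. In particular, the word filter of depth $n$ parameterizes every expansive plant.
\label{thm:word}
\end{theorem}

\begin{proof}
We show by induction that, for $c\in\cX_k^\perp$, the signal $c\T x$ is a constant linear combination of the components of $z_w$, $1\le|w|\le k$. This is trivial for $k=0$.

Let $c\in\cX_{k+1}^\perp$. Then $\tilde A_i\T c$ is orthogonal to $\cX_k\cap\ker C_i$, so $\tilde A_i\T c=c_i+C_i\T l_i$ with $c_i\in\cX_k^\perp$ and $l_i\in\R^p$. From rest, \eqref{eq:plant} is equivalent to
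\begin{equation}
x=\sum_i\mathcal I_i(\tilde A_ix+B_iu).
\label{eq:integral}
\end{equation}
Since $\chi_iC_ix=\chi_iy$, we obtain
\[
c\T x=\sum_i\mathcal I_i\big(c_i\T x+l_i\T y+c\T B_iu\big).
\]
The induction hypothesis applies to each $c_i\T x$. Taking $k=\ell$ proves the first claim, and Lemma~\ref{lem:chain} gives the second.
\end{proof}

The \emph{intrinsic dimension} of a filter is the dimension of the span of its components, viewed as functions of $(t,\sigma,u)$ from rest. We compute it by working modulo the filtered inputs, as in~\cite{Chen}.

\begin{proposition}
Let Assumption~\ref{ass:c} hold and let $\cX_\ell=\{0\}$. Suppose that
\begin{equation}
(v_1,\dots,v_q)\mapsto\sum_i\tilde A_iv_i\quad\text{is injective on }\ker C_1\times\dots\times\ker C_q.
\label{eq:direct}
\end{equation}
Then the word filter of depth $\ell$ has intrinsic dimension $m(q+\dots+q^\ell)+nq^\ell$.
\label{prop:dim}
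\end{proposition}

\begin{proof}
\textbf{Step 1: Independent signals.} We claim that the components of $\mathcal I_wu$ for $1\le|w|\le\ell$ and of $\mathcal I_wx$ for $|w|=\ell$ are linearly independent. For $\ell=0$ this holds because every state is reachable.

For $\ell\ge1$, group a linear relation by first letters as $\sum_i\mathcal I_i(b_i\T u+f_i)=0$, where each $f_i$ combines the signals of level $\ell-1$. Applying $d/dt+\alpha$ gives $b_\sigma\T u+f_\sigma=0$. The $f_i$ are continuous and causal, while $\sigma$ and $u$ can be given any constant values after a time $t$. Hence $b_i=0$ and $f_i=0$ for every $i$. The claim follows by induction.

\textbf{Step 2: Contribution of the outputs.} Modulo the filtered inputs, \eqref{eq:integral} gives $\mathcal I_wx\equiv\sum_i\tilde A_i\mathcal I_{wi}x$ for $|w|<\ell$. Also $\mathcal I_{wi}y=C_i\mathcal I_{wi}x$. By Step~1, the number of directions added by the outputs is therefore the rank of the following map on $\R^{nq^\ell}$. Given $(v_w)_{|w|=\ell}$, set $v_w=\sum_i\tilde A_iv_{wi}$ for shorter words and list all vectors $C_iv_{wi}$.

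If these vectors vanish, induction gives $v_w\in\cX_{\ell-|w|}$, so $v_\emptyset=0$. By \eqref{eq:direct}, $v_w=0$ implies $v_{wi}=0$ for all $i$. The map is thus injective, and its rank is $nq^\ell$.
\end{proof}

Condition \eqref{eq:direct} holds for almost all state matrices when $\sum_i\dim\ker C_i<n$. For $q=1$ it follows from observability, and $\ell=n$ gives the value $n(m+1)$ of~\cite{Chen}.

For $q>1$, the word filter of depth $n$ has exponential order. This can be avoided. Given a tuple $F=(F_1,\dots,F_q)$ of $n\times n$ matrices with $F_i+F_i\T<0$, consider the \emph{matrix filter}
\begin{equation}
\dot Z_{ij}=F_\sigma Z_{ij}+\chi_i\eta_jI_n,\qquad 1\le i\le q,\quad1\le j\le m+p.
\label{eq:matrix}
\end{equation}
It has order $qn^2(m+p)$ and is a switched version of the filter used in~\cite{Gao,Li}.

\begin{theorem}
Let $d=qn(n+p)+n$. For almost every choice of $d$ such tuples, the $d$ matrix filters together parameterize every expansive plant. Their total order is $dqn^2(m+p)$.
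\label{thm:poly}
\end{theorem}

Appendix~\ref{app:poly} contains the proof.

\subsection{Case II: Nonexpansive Plants}

Fix a plant satisfying Assumption~\ref{ass:c} and a subspace $\cX\ne\{0\}$ that violates \eqref{eq:exp}. Write $\cS_i=\cS_i(\cX)$. Since $\sum_i\dim\cS_i\ge\dim\cX$, there are $n\times n$ matrices $\Delta_i$ with
\begin{equation}
\Delta_1\cS_1+\dots+\Delta_q\cS_q=\cX.
\label{eq:Delta}
\end{equation}
Fix any such matrices. For $\delta\in\R$, let $\Sigma_\delta$ be the plant with matrices
\[
A_i^\delta=A_i+\delta\Delta_i,\qquad B_i,\qquad C_i.
\]

\subsubsection{A Limiting Switching Signal}

Partition $[0,1]$ into measurable sets $E_1,\dots,E_q$, each meeting every open subinterval in positive measure. To construct them, enumerate the pairs consisting of a rational interval and a mode. For each pair, assign to the mode a compact nowhere dense subset of the interval that has positive measure and avoids the earlier sets. Assign all remaining points to $E_1$.

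Let $\sigma_*=i$ on $E_i$, and fix switching signals $\sigma_k$ that converge to $\sigma_*$ in measure. Subscripts $k$ and $*$ denote trajectories from rest under $\sigma_k$ and $\sigma_*$.

Let $\cW_k\subset L^2([0,1];\R^{m+p})$ be any subspaces of dimension at most $N$, with projections $\Pi_k$. Choose orthonormal bases $\omega_{k1},\dots,\omega_{kN}$, padded with zeros. Pass to a subsequence along which each $\omega_{kj}$ converges weakly to some $\omega_j$. Let $\cH$ be the span of the scalar components of $\omega_1,\dots,\omega_N$. This space does not depend on $\delta$, and
\[
\dim\cH\le b:=(m+p)N.
\]
Call $c\in\R^n$ \emph{attainable for $\Sigma_\delta$} if there are $\Gamma<\infty$ and $\epsilon_k\to0$ such that
\begin{equation}
|c\T x_k(1)|\le\Gamma\|\Pi_k\eta_k\|+\epsilon_k\|u\|\qquad\text{for all $k$ and $u$}.
\label{eq:attain}
\end{equation}

\begin{lemma}
Let $c$ be attainable for $\Sigma_\delta$. Then there are functions $\psi,\phi$ with components in $\cH$ and a linear map $T:\R^n\to AC$ such that $(Tv)(1)=c\T v$ and, almost everywhere on $E_i$,
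\begin{equation}
T(B_ie_j)=\psi_j,\qquad T(A_i^\delta v)=-\frac{d}{dt}(Tv)+\phi\T C_iv,
\label{eq:adjoint}
\end{equation}
for all $i$, $j$ and $v$.
\label{lem:adjoint}
\end{lemma}

\begin{proof}
By \eqref{eq:attain} and the Hahn--Banach theorem, there are $a_k\in\R^N$ and $r_k\in L^2$, with $|a_k|\le\Gamma$ and $\|r_k\|\le\epsilon_k$, such that
\[
c\T x_k(1)=\sum_ja_{kj}\langle\omega_{kj},\eta_k\rangle+\langle r_k,u\rangle\qquad\text{for all }u.
\]
For fixed $u$, Gronwall's inequality shows that $x_k\to x_*$ uniformly. Hence $\eta_k\to\eta_*$ strongly in $L^2$. Let $a$ be a limit point of $(a_k)$ and put $\col(\psi,\phi)=\sum_ja_j\omega_j$. Then
\begin{equation}
c\T x_*(1)=\int_0^1(\psi\T u+\phi\T y_*)\,dt\qquad\text{for all }u.
\label{eq:limit}
\end{equation}
Let $\xi$ solve
\[
\dot\xi=-(A^\delta_{\sigma_*})\T\xi+C_{\sigma_*}\T\phi,\qquad\xi(1)=c.
\]
The derivative of $\xi\T x_*$ is $\xi\T B_{\sigma_*}u+\phi\T y_*$. Integrating it and comparing with \eqref{eq:limit} gives $\psi=B_{\sigma_*}\T\xi$ almost everywhere. The map $Tv=\xi(\cdot)\T v$ has the stated properties.
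\end{proof}

\subsubsection{Reduction to an Eigenvalue Problem}

The maps $T$ vary with $\delta$. The next lemma places them in one finite-dimensional space.

\begin{lemma}
There are a space $V\subset AC$ of dimension at most $bn(n+1)/2$, linear operators $D_1,\dots,D_q$ on $V$, and a set $\mathcal Z$ of at most $n(n-1)/2$ real numbers with the following property. For every $\delta\notin\mathcal Z$, every map $T$ from Lemma~\ref{lem:adjoint} takes values in $V$ and satisfies
\begin{equation}
TA_i^\delta v=D_iTv\qquad\text{for all $i$ and all }v\in\ker C_i.
\label{eq:intertwine}
\end{equation}
\label{lem:V}
\end{lemma}

\begin{proof}
\textbf{Step 1: A basis.} There is a basis $v_1,\dots,v_n$ in which each $v_j$ is either a column of some $B_i$ or equals $A_iv_{j'}$ for some $i$ and $j'<j$. Indeed, by Assumption~\ref{ass:c}, a proper span of such vectors can always be enlarged by another one. Define $v_j(\delta)$ by the same rules, with $A_i^\delta$ in place of $A_i$. It has degree at most $j-1$ in $\delta$. The determinant of these vectors is nonzero at $\delta=0$ and has degree at most $n(n-1)/2$. Let $\mathcal Z$ be its set of real zeros.

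\textbf{Step 2: The space.} For a finite-dimensional space $\mathcal K\subset L^1[0,1]$, let $[\mathcal K]_i$ consist of the functions in $AC$ that agree almost everywhere on $E_i$ with an element of $\mathcal K$. A continuous function that vanishes almost everywhere on $E_i$ is identically zero. Therefore $\dim[\mathcal K]_i\le\dim\mathcal K$. Following the rule that defines $v_j$, set
\[
V_j=\begin{cases}
[\cH]_i,&\text{if $v_j$ is a column of $B_i$},\\
[\cH+\dot V_{j'}]_i,&\text{if }v_j=A_iv_{j'}.
\end{cases}
\]
These spaces do not depend on $\delta$. By induction $\dim V_j\le jb$, and \eqref{eq:adjoint} gives $Tv_j(\delta)\in V_j$. Let $V=\sum_jV_j$. For $\delta\notin\mathcal Z$, the map $T$ takes values in $V$.

\textbf{Step 3: The operators.} The pairs $(f,g)\in V\times V$ with $g=-\dot f$ almost everywhere on $E_i$ form a subspace. In such a pair, $f=0$ forces $g=0$, since $g$ is continuous. The subspace is thus the graph of a linear map defined on a subspace of $V$. Let $D_i$ be any linear extension to $V$. For $v\in\ker C_i$, the pair $(Tv,TA_i^\delta v)$ lies in the graph by \eqref{eq:adjoint}. This proves \eqref{eq:intertwine}.
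\end{proof}

\begin{theorem}
Let Assumption~\ref{ass:c} hold, let $\cX\ne\{0\}$ violate \eqref{eq:exp}, and let the $\Delta_i$ satisfy \eqref{eq:Delta}. Fix any memory of size $N$. Except for at most $n^3(m+p)N$ values of $\delta$, every functional that it recovers for $\Sigma_\delta$ vanishes on $\cX$. In particular, it recovers the state of at most $n^3(m+p)N$ of the plants $\Sigma_\delta$.
\label{thm:no}
\end{theorem}

\begin{proof}
Take $\cW_k=\cW_{\sigma_k}$. Recovered functionals are attainable, so it suffices to prove the claim for attainable $c$.

On the space of linear maps $T:\cX\to V$, define
\[
\Psi_0T=\big((TA_i-D_iT)|_{\cS_i}\big)_{i=1}^q,\qquad
\Psi_1T=\big(T\Delta_i|_{\cS_i}\big)_{i=1}^q.
\]
These are well defined because $\cS_i$, $A_i\cS_i$ and $\Delta_i\cS_i$ lie in $\cX$. By \eqref{eq:Delta}, $\Psi_1$ is injective. Let $\Psi_1^+$ be a left inverse.

Suppose that $\delta\notin\mathcal Z$ and that some $c\notin\cX^\perp$ is attainable for $\Sigma_\delta$. The map of Lemma~\ref{lem:adjoint} has a nonzero restriction $T$ to $\cX$, because $(Tv)(1)=c\T v$. By Lemma~\ref{lem:V},
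\[
(\Psi_0+\delta\Psi_1)T=0.
\]
Thus $-\delta$ is an eigenvalue of the fixed operator $\Psi_1^+\Psi_0$, which acts on a space of dimension at most $n\dim V$. The number of exceptional values is at most
\[
\frac{n(n-1)}2+\frac{bn^2(n+1)}2\le bn^3.\qedhere
\]
\end{proof}

Simulating $J$ plants in parallel gives a memory of size $nJ$ that recovers all their states. The least size needed for any $J$ of the plants $\Sigma_\delta$ therefore lies between $J/(n^3(m+p))$ and $nJ$. The obstruction also persists when a small error is allowed.

\begin{corollary}
In the setting of Theorem~\ref{thm:no}, fix $N$, $\Gamma$ and more than $n^3(m+p)N$ of the plants $\Sigma_\delta$. There are $\epsilon>0$ and one switching signal for which no orthogonal projection $\Pi$ of rank at most $N$ satisfies
\[
|x(1)|\le\Gamma\|\Pi\eta\|+\epsilon\|u\|
\]
from rest for all these plants and all $u$.
\end{corollary}

\begin{proof}
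Otherwise there is such a projection $\Pi_k$ for $\sigma_k$ and $\epsilon=1/k$, for every $k$. Every $c$ is then attainable for all the chosen plants. This contradicts the count in the preceding proof.
\end{proof}

\subsection{The Threshold}

\begin{lemma}
Fix $C_1,\dots,C_q$ with $\sum_i\dim\ker C_i<n$. The plant is expansive for all $(A_1,\dots,A_q)$ outside a closed set of measure zero.
\label{lem:generic}
\end{lemma}

Appendix~\ref{app:generic} contains the proof. Call a set of plants \emph{open in the state matrices} if, with each plant, it contains all sufficiently small perturbations of $A_1,\dots,A_q$. The matrices $B_i$ and $C_i$ may be known or unknown.

\begin{theorem}
Let $\Theta$ be a set of plants \eqref{eq:plant} that satisfy Assumption~\ref{ass:c}, open in the state matrices. The following are equivalent.
\begin{enumerate}
\item[(i)] One memory of finite size recovers the state of every plant in $\Theta$.
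\item[(ii)] One linear filter parameterizes every plant in $\Theta$.
\item[(iii)] Every plant in $\Theta$ is expansive.
\end{enumerate}
Moreover, fix output matrices of rank $p$. If
\begin{equation}
q(n-p)<n,
\label{eq:threshold}
\end{equation}
the plant is expansive for an open set of state matrices of full measure. Otherwise it is expansive for none.
\label{thm:main}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:word} gives (iii)$\Rightarrow$(ii), and Lemma~\ref{lem:nonlinear} gives (ii)$\Rightarrow$(i). If $\Theta$ contains a nonexpansive plant, it contains $\Sigma_\delta$ for all small $\delta$, so (i) fails by Theorem~\ref{thm:no}. Under \eqref{eq:threshold}, Lemma~\ref{lem:generic} applies. Otherwise $\cX=\R^n$ violates \eqref{eq:exp}.
\end{proof}

When \eqref{eq:threshold} fails, almost every direction $(\Delta_i)$ satisfies \eqref{eq:Delta} with $\cX=\R^n$. Along such a line, a memory recovers no nonzero functional of the state at all, except at finitely many plants.

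\begin{remark}[Dwell times]
Theorem~\ref{thm:no} does not exclude a memory whose gain grows without bound as the dwell time tends to zero. For the filters \eqref{eq:filter}, however, a dwell time does not help. The impulse response from $u$ to $x-Mz$ is analytic in the durations of the successive modes. If it vanishes for all long durations, it vanishes for all durations.
\end{remark}

\begin{remark}[Parameter-varying plants]
Let $\dot x=\sum_i\rho_i(t)(A_ix+B_iu)$ and $y=Cx$, with measured convex weights $\rho_i$. The proofs of Theorems~\ref{thm:word} and~\ref{thm:poly} apply with $\rho_i$ in place of $\chi_i$ and $\sum_i\rho_iF_i$ in place of $F_\sigma$. The converse applies whenever all piecewise constant, vertex-valued weights are allowed and can be chosen independently of $u$.
\end{remark}

\section{Model-Free Output Feedback LQR}

Let $\sigma$ be a Markov chain with known generator $(\pi_{ij})$, and consider the cost
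\[
\mathbb E\int_0^\infty(y\T Q_yy+u\T Ru)\,dt,\qquad Q_y>0,\quad R>0.
\]
We use the following standard result~\cite{Ji,Costa}. Suppose that the plant is mean-square stabilizable and that every mode is observable. Put
\[
H_i=A_i\T P_i+P_iA_i+C_i\T Q_yC_i,\qquad K_i=-R^{-1}B_i\T P_i.
\]
Then the solution of
\begin{equation}
\frac{dP_i}{d\tau}=H_i+\sum_j\pi_{ij}P_j-K_i\T RK_i,\qquad P_i(0)=0,
\label{eq:riccati}
\end{equation}
converges to matrices $P_i^*>0$. The limiting feedback $u=K_\sigma^*x$ is optimal and mean-square exponentially stabilizing.

Take the filter of Theorem~\ref{thm:word} or~\ref{thm:poly}, and let $z_r$ be a maximal linearly independent set of its components. As in~\cite{Chen}, pivoted QR finds such a set from samples that span the reachable filter states. For an expansive plant, $x=M_rz_r$ from rest, with $M_r$ constant.

On each data interval $[t_a,t_b]$ where $\sigma=i$, consider the Bellman equation
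\begin{equation}
z_r\T\bar P_iz_r\Big|_{t_a}^{t_b}+\int_{t_a}^{t_b}y\T Q_yy\,dt
=\int_{t_a}^{t_b}\big(z_r\T\bar H_iz_r-2u\T R\bar K_iz_r\big)\,dt.
\label{eq:bellman}
\end{equation}
Given $\bar P_i$, this is a linear regression for the symmetric matrix $\bar H_i$ and the gain $\bar K_i$. Denote its regression matrix by $\Omega_i$. Value iteration integrates
\begin{equation}
\frac{d\bar P_i}{d\tau}=\bar H_i+\sum_j\pi_{ij}\bar P_j-\bar K_i\T R\bar K_i,\qquad\bar P_i(0)=0,
\label{eq:vi}
\end{equation}
where $(\bar H_i,\bar K_i)$ is the least-squares solution of \eqref{eq:bellman}. No plant matrix is used.

\begin{theorem}
Let the plant be jointly controllable, expansive and mean-square stabilizable. Suppose that the record is noise-free, starts at rest, and gives each $\Omega_i$ full column rank. Such records exist. Then, as $\tau\to\infty$,
\[
\bar P_i\to M_r\T P_i^*M_r,\qquad\bar K_i\to\bar K_i^*:=K_i^*M_r.
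\]
The controller $u=\bar K^*_\sigma z_r$ stabilizes the plant and filter in mean square. It equals the optimal state feedback when started at any state of the cascade reachable from rest.
\end{theorem}

\begin{proof}
By the rank condition, $(\bar H_i,\bar K_i)$ is an affine function of $\bar P_i$. Hence \eqref{eq:vi} is a polynomial differential equation. If $\bar P_i=M_r\T P_iM_r$, differentiating $x\T P_ix$ shows that $(M_r\T H_iM_r,K_iM_r)$ solves \eqref{eq:bellman} exactly. The unique solution of \eqref{eq:vi} is therefore $M_r\T P_i(\tau)M_r$, with $P_i$ from \eqref{eq:riccati}. This gives the limits.

The learned input differs from $K_\sigma^*x$ by $K_\sigma^*(M_rz_r-x)$. This term vanishes on the reachable subspace $\cR$. Elsewhere it decays exponentially along every path, by Lemma~\ref{lem:transient}. Variation of constants then gives exponential decay of $\mathbb E|x|^2$, and hence of $\mathbb E|z|^2$.

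Finally, $z_r$ is a system of coordinates on $\cR$. Suppose that a pair $(\bar H_i,\bar K_i)$ makes the right side of \eqref{eq:bellman} vanish on every possible interval in mode $i$. Shrinking the intervals shows that the integrand vanishes for all $(z_r,u)$, so the pair is zero. Finitely many intervals thus give full rank. They can be joined into one record by steering within $\cR$.
\end{proof}

\begin{remark}
The converse also limits learning. Suppose that, for a linear filter of order $N$, the value $x\T P_\sigma^*x$ equals a quadratic form $z\T\bar P_\sigma z$ along all trajectories from rest. Since $P_i^*>0$, $|x|$ is bounded by a multiple of $|z|$, so the state is recovered. On a line $\Sigma_\delta$, this can happen for at most $n^3(m+p)N$ plants.
\end{remark}

\section{Numerical Example}

We apply the results by direct calculation to the jet transport model used in~\cite{Chen}:
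\[
A_1=\begin{bmatrix}
-0.0558&-0.9968&0.0802&0.0415\\
0.5980&-0.1150&-0.0318&0\\
-3.0500&0.3880&-0.4650&0\\
0&0.0805&1&0
\end{bmatrix},\qquad
B=\begin{bmatrix}
0.0073&0\\-0.4750&0.0077\\0.1530&0.1430\\0&0
\end{bmatrix}.
\]
The pair $(A_1,B)$ is controllable. Add a second flight condition $A_2$ with the same input and output matrices.

With the original outputs $(x_2,x_4)$, we have $q(n-p)=4=n$. No choice of $A_2$ is expansive. Condition \eqref{eq:Delta} holds with $\cX=\R^4$ for
\[
\Delta_1=e_1e_1\T+e_3e_3\T,\qquad\Delta_2=e_2e_1\T+e_4e_3\T.
\]
A filter of order $N$ serves at most $256N$ plants on this line. With one mode, $16$ filter states serve every observable plant of this size.

Now measure $x_3$ as well, so that $\ker C=\spanop\{e_1\}$. The plant is expansive exactly when $e_1$, $A_1e_1$ and $A_2e_1$ are independent. For illustration, obtain $A_2$ from $A_1$ by changing the entries $(2,1)$ and $(3,1)$ to $0.45$ and $-3.60$. Then
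\[
\det\begin{bmatrix}0.598&0.45\\-3.05&-3.60\end{bmatrix}=-0.7803\ne0.
\]
The plane $\cX_1=\spanop\{\tilde A_1e_1,\tilde A_2e_1\}$ does not contain $e_1$, so $\cX_2=\{0\}$, and \eqref{eq:direct} holds. The word filter of depth two parameterizes the state. It has $30$ components, of which $28$ are independent. With these three sensors, \eqref{eq:threshold} allows three flight conditions but not four.

\section{Conclusion}

For jointly controllable plants under arbitrary measured switching, with an open set of possible state matrices, an exact finite model-free parametrization with uniformly bounded gain exists precisely when the plants are expansive. In that case a fixed linear filter of polynomial order suffices. Otherwise the required memory grows linearly with the number of candidate plants on a suitable line. The results do not determine how the size of an approximate parametrization grows with its accuracy, or how fast the gain of an exact one must grow as the dwell time shrinks.

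\appendix

\section{Proof of Theorem~\ref{thm:poly}}
\label{app:poly}

We use the following theorem on noncommutative rank, which combines~\cite{Fortin} with the size bound of~\cite{Derksen}. \emph{Let $\Lambda_0,\dots,\Lambda_r$ be real $n\times n$ matrices with $\dim\sum_j\Lambda_j\cU\ge\dim\cU$ for every subspace $\cU\subseteq\R^n$. Then $\sum_j\Lambda_j\otimes X_j$ is invertible for some real $n\times n$ matrices $X_j$.}

\smallskip
\textbf{Step 1: What a matrix filter provides.} Suppose that $T\in\R^{n\times n}$ satisfies
\begin{equation}
TA_i=F_iT\quad\text{on }\ker C_i,\qquad i=1,\dots,q.
\label{eq:hom}
\end{equation}
Then $TA_i-F_iT=L_iC_i$ for some $L_i$. Let $g_{ij}$ be the $j$th column of $[\,TB_i\ \ L_i\,]$. By \eqref{eq:matrix}, the error $\varepsilon=Tx-\sum_{i,j}Z_{ij}g_{ij}$ obeys $\dot\varepsilon=F_\sigma\varepsilon$, so it vanishes from rest. Several matrix filters therefore parameterize the plant if the solutions of their equations \eqref{eq:hom} have no common nonzero null vector.

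\smallskip
\textbf{Step 2: Separating one vector.} Fix an expansive plant and a unit vector $a\in\R^n$. On $\mathcal D=\ker C_1\times\dots\times\ker C_q\times\R$, define
\[
\Lambda_0(v,t)=\sum_iA_iv_i+ta,\qquad\Lambda_i(v,t)=v_i\quad(1\le i\le q).
\]
For a subspace $\cU\subseteq\mathcal D$, put
\[
\mathcal Y=\sum_{j=0}^q\Lambda_j\cU,\qquad
\hat\cU=\Lambda_1\cU\times\dots\times\Lambda_q\cU\times\R\supseteq\cU,\qquad
\cX=\mathcal Y+\Lambda_0\hat\cU.
\]
Then $a\in\cX$ and $\Lambda_i\cU\subseteq\cS_i(\cX)$. By \eqref{eq:exp},
\[
\dim\hat\cU\le\dim\cX\le\dim\mathcal Y+\dim\hat\cU-\dim\cU.
\]
Thus $\dim\mathcal Y\ge\dim\cU$, and in particular $\dim\mathcal D\le n$.

Embed $\mathcal D$ in $\R^n$, extend the $\Lambda_j$ by zero on a complement, and append a basis of the maps that vanish on $\mathcal D$. The images of any subspace not contained in $\mathcal D$ then span $\R^n$, so the quoted theorem applies. Restricting to $\mathcal D\otimes\R^n$, we find that $\sum_{j=0}^q\Lambda_j\otimes X_j$ is injective for some $X_j$. After a small perturbation, $X_0$ is invertible, and we may multiply on the right by $I\otimes X_0^{-1}$. Hence
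\[
\Lambda_0\otimes I-\sum_i\Lambda_i\otimes F_i\T
\]
is injective for one tuple $F$, and so for all $F$ outside a proper algebraic set. Its transpose represents the map $T\mapsto T\Lambda_0-\sum_iF_iT\Lambda_i$, which is then onto. For these $F$, some solution of \eqref{eq:hom} has $Ta\ne0$.

\smallskip
\textbf{Step 3: All plants at once.} We use a dimension argument of the kind in~\cite{Heintz}. The triples $((A_i),(C_i),a)$ with an expansive plant and $|a|=1$ form a semialgebraic set of dimension at most $d-1$. Call $F$ bad for a triple if every solution of \eqref{eq:hom} annihilates $a$. This condition is semialgebraic in the triple and $F$. By Step~2, the bad tuples for each triple have dimension at most $qn^2-1$.

By the dimension formula for semialgebraic fibers and projections~\cite{BCR}, the lists of $d$ tuples that are all bad for a common triple have dimension at most
\[
(d-1)+d(qn^2-1)<dqn^2.
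\]
They form a null set. Step~1 applies to every other list and every expansive plant.\qed

\section{Proof of Lemma~\ref{lem:generic}}
\label{app:generic}

Let $k_i=\dim\ker C_i$ and $k=\sum_ik_i<n$. The plant is nonexpansive exactly when there are a subspace $\cX$ of dimension $r\ge1$ and subspaces $\cS_i\subseteq\cX\cap\ker C_i$ of dimensions $r_i$ such that
\[
\sum_ir_i=r,\qquad A_i\cS_i\subseteq\cX.
\]
Grassmannians are compact, so the nonexpansive tuples $(A_i)$ form a closed set.

Fix the $r_i$ and $f=\dim\sum_i\cS_i$, and note that $f\ge\max_ir_i\ge1$. The subspaces $\cS_i$ depend on at most $\sum_ir_i(k_i-r_i)\le f(k-r)$ parameters. Given them, $\cX$ depends on $(r-f)(n-r)$ parameters. These configurations form a semialgebraic set of dimension at most
\[
f(k-r)+(r-f)(n-r)<r(n-r).
\]
For each configuration, the inclusions $A_i\cS_i\subseteq\cX$ impose $\sum_ir_i(n-r)=r(n-r)$ independent linear conditions on $(A_i)$. The nonexpansive tuples thus form a finite union of semialgebraic sets of positive codimension.\qed

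\end{document}
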